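\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Fp}{\mathbb{F}_p}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\acc}{acc}

\title{Which Modular Tasks a Network Can Represent:\\
A Dichotomy for All Tame Architectures and a Sharp Capacity Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks grok some polynomials modulo $p$ and fail on others that look
almost the same. Is this boundary particular to the networks that have been
tried? We show that, at the level of representability, one boundary holds for
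all standard architectures. Call $f$ separable if it has the form
$Q(F(a)+G(b))$ or $Q(F(a)G(b))$. A separable polynomial of bounded degree is
computed exactly, for every $p$, by a quadratic network of bounded width. On
every other polynomial, any fixed architecture built from the usual components
has accuracy $O(p^{-\gamma})$, whatever its weights, embeddings and read-out.
We then determine how fast a network must grow to cross the boundary. For ReLU
networks of depth $L$, embedding dimension $d$ and width $H$, the threshold is
$Ld\log H=\Theta(\log p)$, with a matching construction once $L$ and $d$
exceed small constants and $H\ge(12d)^2$. Polynomial networks of bounded degree
need embedding dimension $p^{\Omega(1)}$ at any width. Below these thresholds a
network cannot even fit a random training set of $p^{9/8}$ examples. The lower
bounds assume nothing about weight size, margin or precision, and they also
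apply to multiplication in groups with no small nontrivial representation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A single monomial can decide whether a network groks. Doshi et
al.~\citep{doshi} trained a two-layer network on half of the table of
$(4a+b^2)^3$ modulo $97$ and obtained perfect test accuracy. After they added
the term $ab$, test accuracy fell to about two per cent. Power et
al.~\citep{power} had already met polynomials on which their transformers did
not generalise. Doshi et al.\ proposed that the learnable polynomials are the
relabelled sums $h(g_1(a)+g_2(b))$, a class that includes products, and that
the same class governs all standard architectures. They left a proof open.

Kam, Cadet, Bessafi and Cadet~\citep{kam} drew attention to a question that
comes before learning. If the function class of an architecture stays fixed,
which tasks does it contain? They answered this for two-layer networks with
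activation $z^k$ that must output the root of unity $e^{2\pi i f(a,b)/p}$, and
showed that the excluded tasks cannot be memorised. Their answer depends on
that output code. Multiplication, their one obstruction under learned input
embeddings, becomes easy once the read-out is learned as well. Their rank
argument also stops there, because a classifier needs only to put the correct
label first, and a ReLU network has no low-rank structure to begin with. They
name greater depth, other activations and other groups as open directions.

We answer the representability question for polynomials of bounded degree in
this generality. Call $f$ \emph{separable} if it equals $Q(F(a)+G(b))$ or
$Q(F(a)G(b))$ for univariate polynomials $Q,F,G$. One quadratic network of
bounded width represents every separable polynomial for every prime. If $f$ is
not separable, then every fixed architecture has accuracy at most
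$Cp^{-\gamma}$ (Theorem~\ref{thm:dichotomy}). This covers networks of any depth
with ReLU, GELU, softmax attention and normalisation layers, with arbitrary
real weights and with freely chosen vectors for all inputs and labels. For
these tasks, then, a fixed architecture gains nothing from depth or attention
as $p$ grows.

A growing network eventually represents anything, and we find the rate at which
it has to grow. A ReLU network with $L$ hidden layers of width $H$ and
embeddings of dimension $d$ has accuracy at most
\[
  C\,H\,p^{-\gamma/(Ld)}
\]
on every non-separable polynomial. An explicit construction shows that this is
sharp up to the constant in the exponent (Theorem~\ref{thm:relu}). The three
resources therefore enter through the single quantity $Ld\log H$, which must
reach the order of $\log p$. For polynomial activations we prove a stronger
barrier. The embedding dimension must be a power of $p$, however wide the
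network is (Theorem~\ref{thm:rank}). All of these lower bounds hold on a sparse
random training set as well as on the full table.

Counting parameters cannot prove such statements, since they concern one
explicit table and the embeddings alone have more than $p$ real entries. We use
a geometric property of classifiers. The table can be cut into a small number
of rectangles, on most of which the network predicts only a small fraction of
the labels. Addition tolerates this, because the sum of two short intervals is
a short interval. A non-separable polynomial does not. By Tao's work on
expanding polynomials~\citep{tao}, it spreads every large rectangle over a
constant fraction of the labels.

\section{Setup}
\label{sec:setup}

A task is a map $f:X\times X\to X$ on a set of $n$ symbols. A network assigns a
real score $S_c(a,b)$ to each label $c$, and it \emph{predicts} $c$ on $(a,b)$
if $S_c(a,b)>S_{c'}(a,b)$ for all $c'\ne c$. A tie gives no prediction.
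(Breaking ties in a fixed order amounts to adding small biases.) For a
probability distribution $P$ on $X^3$, let $\acc_P$ be the probability, for
$(a,b,c)\sim P$, that the network predicts $c$ on $(a,b)$. We write $P_f$ for
the law of $(a,b,f(a,b))$ with $a,b$ independent and uniform, and $\acc$ for
$\acc_{P_f}$. The network \emph{represents} $f$ if $\acc=1$.

\paragraph{Tasks.}
Our main tasks are polynomials $f\in\Fp[a,b]$ of degree at most $k$, where
$k\ge1$ is fixed and $X=\Fp$. We call $f$ \emph{separable} if
\begin{equation}
\label{eq:sep}
  f=Q\bigl(F(a)+G(b)\bigr)\qquad\text{or}\qquad f=Q\bigl(F(a)\,G(b)\bigr)
\end{equation}
for univariate polynomials $Q,F,G$ over the algebraic closure of $\Fp$. We may
take all three of degree at most $k$, with $Q$ nonconstant. Indeed, if one of
them is constant then $f$ depends on at most one variable, and $Q(t)=t$ will do.

\paragraph{Tame architectures.}
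A \emph{tame architecture} is a function $\Phi:(\R^d)^3\to\R$ that is definable
in an o-minimal expansion of the real field. Its networks are the score
functions
\[
  S_c(a,b)=\Phi(x_a,y_b,z_c),
\]
where $x,y,z:X\to\R^d$ are arbitrary. Any finite composition of arithmetic
operations, comparisons, roots, $\exp$, $\log$ and $\operatorname{erf}$ is
tame~\citep{wilkie,speissegger}. This covers the usual feedforward
components~\citep{kratsios}. Hidden weights can be appended to every $z_c$, so
one $\Phi$ accounts for all their values. Some restriction on $\Phi$ is
necessary. If the numbers $x_ay_b$ are rationally independent, Kronecker's
theorem lets $\cos(x_ay_bz_c)$ represent any task.

\paragraph{ReLU networks.}
A ReLU network of \emph{shape} $(L,d,H)$, where $L\ge1$ and $1\le d\le H$, has
arbitrary embeddings $x_a,y_b\in\R^d$ and $L$ hidden layers of at most $H$
units. Each unit applies $\sigma(t)=\max(t,0)$ to an affine function of the
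embeddings and of the units in earlier layers. Each score is an affine function
of the embeddings and all the units. A network with one-hot inputs and a linear
bottleneck of dimension $d$ is a special case.

\section{The Representable Tasks}
\label{sec:theory}

We first construct networks for the separable tasks. Next we isolate a mixing
property shared by all the other polynomials. Each lower bound is then derived
from that property alone.

\subsection{Every separable task is reachable}

The construction uses the characters of~\citep{gromov,doshi}, with a read-out
that allows $Q$ to be many-to-one.

\begin{lemma}[Separable tasks]
\label{lem:sep}
There is $H=H(k)$ such that every separable $f$ of degree at most $k$, over any
$\Fp$, is represented by scores
\begin{equation}
\label{eq:quad}
  S_c(a,b)=\operatorname{Re}\sum_{j=1}^H w_{cj}\,(u_{ja}+v_{jb})^2,
  \qquad u_{ja},v_{jb},w_{cj}\in\CC .
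\end{equation}
\end{lemma}

\begin{proof}
Write $f=Q(F(a)*G(b))$, where $*$ is addition or multiplication. In the
additive case let $T$ be the $\Fp$-span of the coefficients of $F$ and $G$, and
in the multiplicative case let $T$ be a finite field containing them. In both
cases there is an injection $\chi:T\to\CC^e$, with $e\le2k+2$, that turns $*$
into coordinatewise multiplication. In the first case we use one additive
character per coordinate of $T$. In the second we use a faithful character of
the cyclic group $T^\times$, extended by $\chi(0)=0$.

Choose a linear functional $\ell$ for which the numbers
$\zeta_t=\ell(\chi(t))$ are distinct, and put
\[
  \zeta(a,b)=\zeta_{F(a)*G(b)},\qquad
  S_c(a,b)=-\prod_{t\in T:\,Q(t)=c}|\zeta(a,b)-\zeta_t|^2 .
\]
This score is zero for the correct label and negative for every other label. It
is a linear combination of the functions $\zeta^i\bar\zeta^{\,j}$ with
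$i,j\le k$. Each of these is a sum of at most $e^{2k}$ products $u(a)v(b)$, and
each product takes two units, since $4uv=(u+v)^2-(u-v)^2$.
\end{proof}

\subsection{The remaining tasks mix}

Let $\kappa\ge1$ and $\eta\ge1/n$. We say that a distribution $P$ on $X^3$ is
\emph{$(\kappa,\eta)$-mixing} if it has the following two properties. First,
\begin{equation}
\label{eq:M1}
  P(A\times B\times Y)\le\kappa\,\frac{|A||B||Y|}{n^3}+\eta
  \qquad\text{for all }A,B,Y\subseteq X .
\end{equation}
Second, there are sets $A_0,B_0,Y_0$, each of size at least $n/\kappa$, and a
number $\lambda\ge1/\kappa$ such that
\begin{equation}
\label{eq:M2}
  \Bigl|P(A\times B\times Y)-\lambda\,\frac{|A||B||Y|}{|A_0||B_0||Y_0|}\Bigr|
  \le\eta
  \qquad\text{for all }A\subseteq A_0,\ B\subseteq B_0,\ Y\subseteq Y_0 .
\end{equation}

The next two lemmas are a counting form of Tao's expansion
theorem~\citep{tao}, and they follow his strategy. The first goes back to
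Elekes and R\'onyai~\citep{elekes}. We include proofs because we need the
precise forms~\eqref{eq:M1} and~\eqref{eq:M2}. Write $f_1,f_2$ for the partial
derivatives of $f$, and put
\[
  J=f_1(a,b)f_1(a',b')f_2(a,b')f_2(a',b)-f_2(a,b)f_2(a',b')f_1(a,b')f_1(a',b).
\]

\begin{lemma}[Differential criterion]
\label{lem:jac}
If $p$ is large enough in terms of $k$, then $f$ is separable if and only if
$J$ is the zero polynomial.
\end{lemma}

\begin{proof}
The chain rule gives $J=0$ for both forms in~\eqref{eq:sep}. For fixed $k$ the
converse is a first-order sentence about algebraically closed fields. By the
Lefschetz principle it suffices to prove it over $\CC$.

We may assume that $f_1,f_2\ne0$. Then $J=0$ gives $f_1/f_2=u(a)/v(b)$ for
nonzero rational functions $u,v$. Hence
$\Omega:=u(a)\,da+v(b)\,db=R\,df$ for some rational function $R$. Since
$d\Omega=0$, we have $dR\wedge df=0$, so $R$ is algebraic over $\CC(f)$. A
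subfield of $\CC(a,b)$ that has transcendence degree one over $\CC$ and
contains a nonconstant polynomial is generated by a
polynomial~\citep[\S1.2]{schinzel}. Thus $\CC(f,R)=\CC(g)$ for a polynomial
$g$. We obtain $f=Q(g)$, where $Q$ is a polynomial because $f$ has no poles,
and $\Omega=r(g)\,dg$ with $r$ rational and nonzero.

If $r$ is a polynomial, then $r(g)$ divides both $u(a)$ and $v(b)$, so it is
constant. It follows that $g=F(a)+G(b)$.

Otherwise $r$ has a pole $t_0\in\CC$. Let $\pi$ be an irreducible factor of
$g-t_0$, of multiplicity $e$. Along $\pi=0$, the form $dg$ vanishes to order
exactly $e-1$, while $r(g)$ has a pole of order at least $e$. So $\Omega$ has a
pole there, and $\pi$ divides the denominator of $u(a)$ or of $v(b)$. Every
factor of $g-t_0$ thus involves only one variable, and $g-t_0=F(a)G(b)$.
\end{proof}

In practice one checks whether $f_1/f_2$ is a function of $a$ times a function
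of $b$. The tasks $a+b$, $ab$ and $a^2+b^2$ pass this test. For large $p$, the
tasks $a^2+ab+b^2$, $a^3+ab$ and $a^3+ab^2+b$ of~\citep{power} fail it.

\begin{fact}[Algebraic regularity {\citep[Lemma 5]{tao}}]
\label{fact:tao}
For every $M$ there is $C$ with the following property. Let $p\ge C$, and let
the nonempty sets $V,W$ and the set $E\subseteq V\times W$ be defined over
$\Fp$ by ring formulas, with parameters, of length at most $M$. Then $V$ and
$W$ have partitions into sets $V_i$ and $W_j$, defined by formulas of length at
most $C$, with $|V_i|\ge|V|/C$ and $|W_j|\ge|W|/C$, such that
\[
  \bigl||E\cap(A\times B)|-d_{ij}|A||B|\bigr|\le Cp^{-1/4}|V_i||W_j|
  \qquad(A\subseteq V_i,\ B\subseteq W_j).
\]
Here $d_{ij}$ is the density of $E$ in $V_i\times W_j$.
\end{fact}

\begin{lemma}[Mixing]
\label{lem:mix}
There is $C=C(k)$ such that $P_f$ is $(C,Cp^{-1/16})$-mixing for every
non-separable $f$ of degree at most $k$.
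\end{lemma}

\begin{proof}
All constants depend only on $k$, and we may assume that $p$ is large. Up to
sign, $J$ is the Jacobian determinant of
\[
  \Psi(a,a',b,b')=\bigl(f(a,b),f(a,b'),f(a',b),f(a',b')\bigr).
\]
By Lemma~\ref{lem:jac} it vanishes at only $O(p^3)$ points of $\Fp^4$. Let
$\nu(t)$ count the points of $\Psi^{-1}(t)$ at which $J\ne0$. These are
isolated solutions, so $\nu(t)\le k^4$ by B\'ezout's theorem. Apply
Fact~\ref{fact:tao} with
\[
  V=\Fp,\qquad W=\Fp^3\times\{1,\dots,k^4\},\qquad
  E=\{(t_1;t_2,t_3,t_4,j):\nu(t)\ge j\}.
\]

Given $Y\subseteq\Fp$, let $\bar w$ be the function equal to
$|Y\cap V_i|/|V_i|$ on $V_i$, and put $w=1_Y-\bar w$. Two applications of the
Cauchy--Schwarz inequality give
\[
  \bigl|\E_{a,b}1_A(a)1_B(b)\,w(f(a,b))\bigr|^4
  \le p^{-4}\sum_{t\in\Fp^4}\nu(t)\,w(t_1)w(t_2)w(t_3)w(t_4)+O(p^{-1}).
\]
The sum on the right is the sum over $E$ of $w(t_1)$ times a bounded function
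on $W$. A function with values in $[-1,1]$ is a difference of two averages of
indicators, so Fact~\ref{fact:tao} applies to this sum. Its main terms vanish
because $w$ sums to zero on each $V_i$. The right side is therefore
$O(p^{-1/4})$, and
\begin{equation}
\label{eq:count}
  P_f(A\times B\times Y)=\E_{a,b}1_A(a)1_B(b)\,\bar w(f(a,b))+O(p^{-1/16}).
\end{equation}
Since $\bar w=O(|Y|/p)$, this proves~\eqref{eq:M1}.

For~\eqref{eq:M2}, let $Y_0$ be a part $V_i$ that contains $f(a,b)$ with
probability $\Omega(1)$. Apply Fact~\ref{fact:tao} to
$\{(a,b):f(a,b)\in Y_0\}$, and choose parts $A_0,B_0$ on which this set has
density $d_0=\Omega(1)$. If $Y\subseteq Y_0$, then
$\bar w=(|Y|/|Y_0|)1_{Y_0}$. So~\eqref{eq:count} yields~\eqref{eq:M2} with
$\lambda=d_0|A_0||B_0|/p^2$.
\end{proof}

\subsection{Which tasks a fixed architecture represents}

A \emph{rectangle} is a set $A\times B\subseteq X\times X$. We call a partition
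of $X\times X$ into rectangles \emph{$\varepsilon$-decisive} for a network if
the following holds with probability at least $1-\varepsilon$ over uniform
$(a,b,c,c')\in X^4$: the truth value of $S_c>S_{c'}$ is constant on the
rectangle that contains $(a,b)$. This condition concerns a random pair of
labels, but it also controls the winning label.

\begin{lemma}[Few winners]
\label{lem:winners}
If a network has an $\varepsilon$-decisive partition into $K$ rectangles and
$P$ is $(\kappa,\eta)$-mixing, then
\[
  \acc_P\le\kappa\sqrt{\varepsilon+\eta}+K\eta .
\]
\end{lemma}

\begin{proof}
Let the rectangles be $A_i\times B_i$, with densities $\rho_i=|A_i||B_i|/n^2$.
Let $Y_i$ be the set of labels predicted somewhere on $A_i\times B_i$. If
$c,c'\in Y_i$ are distinct, then $S_c>S_{c'}$ holds where $c$ is predicted and
fails where $c'$ is predicted. Hence
$\sum_i\rho_i|Y_i|(|Y_i|-1)\le\varepsilon n^2$, and so
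$\sum_i\rho_i(|Y_i|/n)^2\le\varepsilon+1/n\le\varepsilon+\eta$. By
\eqref{eq:M1} and the Cauchy--Schwarz inequality,
\[
  \acc_P\le\sum_iP(A_i\times B_i\times Y_i)
  \le\kappa\sum_i\rho_i\frac{|Y_i|}{n}+K\eta
  \le\kappa\sqrt{\varepsilon+\eta}+K\eta. \qedhere
\]
\end{proof}

For a tame architecture, decisive partitions come from the regularity lemma of
Chernikov and Starchenko. We state the case that we use.

\begin{fact}[Distal regularity {\citep[Section 5]{cs}}]
\label{fact:cs}
Let $R\subseteq(\R^d)^4$ be definable in an o-minimal expansion of the real
field. There is $C$ such that, for all $\varepsilon\in(0,1)$ and all finitely
supported probability measures on the four factors, each factor has a partition
into at most $C\varepsilon^{-C}$ parts with the following property. The
products of parts that are neither contained in $R$ nor disjoint from $R$ have
total product measure at most $\varepsilon$.
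\end{fact}

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
For every tame architecture $\Phi$ there are $C,\gamma>0$ such that all its
networks satisfy $\acc_P\le C\kappa\eta^\gamma$ on every $(\kappa,\eta)$-mixing
distribution. Consequently, for $f\in\Fp[a,b]$ of degree at most $k$:
\begin{enumerate}
\item[(i)] if $f$ is separable, the quadratic network~\eqref{eq:quad} of width
$H(k)$ represents it;
\item[(ii)] otherwise every network with architecture $\Phi$ has
$\acc\le C'p^{-\gamma/16}$, where $C'=C'(\Phi,k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Fact~\ref{fact:cs} to the relation $\Phi(x,y,z)>\Phi(x,y,z')$, using the
laws of $x_a,y_b,z_c,z_{c'}$ for uniform symbols. Pull the first two partitions
back to $X$. Their product is an $\varepsilon$-decisive partition into at most
$C_0\varepsilon^{-C_0}$ rectangles, where $C_0\ge1$ depends only on $\Phi$. We
may assume $\eta<1$. With $\varepsilon=\eta^{1/(2C_0)}$,
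Lemma~\ref{lem:winners} gives
\[
  \acc_P\le\sqrt2\,\kappa\,\eta^{1/(4C_0)}+C_0\,\eta^{1/2}.
\]
This proves the first claim. Part (ii) follows by Lemma~\ref{lem:mix}, and part
(i) is Lemma~\ref{lem:sep}.
\end{proof}

\subsection{The capacity law for ReLU networks}

Fact~\ref{fact:cs} does not say how $C_0$ grows with the architecture. For ReLU
networks we build the partition directly, working only in the two
$d$-dimensional embedding spaces. Signs take values in $\{-,0,+\}$. Recall that
$M$ affine functions on $\R^d$ have at most
$\sum_{i\le d}\binom Mi2^i\le(2M+1)^d$ sign vectors. We also need Clarkson's
cutting lemma~\citep{clarkson}, with its dependence on $d$ made explicit.

\begin{lemma}[Cuttings]
\label{lem:cut}
Take a finite set $Z\subset\R^d$, a finite list of affine functions, and
$\delta\in(0,1)$. Then $Z$ has a partition into at most $(2d/\delta)^{Cd}$
parts, on each of which all but a fraction $\delta$ of the list have constant
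sign. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
The ranges $\{\varphi:\varphi(x)>0>\varphi(x')\}$, indexed by $x,x'\in\R^d$,
have VC dimension $O(d)$. By the $\varepsilon$-net theorem~\citep{hw}, some
sublist of size $(2d/\delta)^{O(1)}$ meets every range that contains more than
a fraction $\delta/(d+1)^2$ of the list. Add $d+1$ functions that bound a
simplex containing $Z$, and let $M$ be the total number of functions chosen.

Their zero sets divide the simplex into a polytopal complex with at most
$(2M+1)^d$ faces, each having at most $M$ facets. Its barycentric subdivision
has one simplex for each chain of faces, hence at most $(2M+1)^dM^d2^{d+1}$
simplices. Partition $Z$ by their relative interiors.

The vertices of such a simplex lie in one closed face, so no function in the
sublist is positive at one vertex and negative at another. There are at most
$(d+1)^2$ ordered pairs of vertices. Therefore all but a fraction $\delta$ of
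the list are nonnegative at every vertex or nonpositive at every vertex. Each
such function has constant sign on the relative interior.
\end{proof}

\begin{lemma}[Partitions for ReLU networks]
\label{lem:relu}
There is an absolute constant $C_0\ge1$ such that, for
$0<\varepsilon\le1/2$, every ReLU network of shape $(L,d,H)$ has a
$4\varepsilon$-decisive partition into at most $(H/\varepsilon)^{C_0Ld}$
rectangles.
\end{lemma}

\begin{proof}
We begin with an observation about a function $u(a)-v(b)$ on a rectangle
$A\times B$. Given an integer $q$, take $q$ quantiles of $u$ as \emph{cuts}, so
that each open interval of their complement contains $u(a)$ for at most $|A|/q$
elements $a$. Call $(a,b)$ \emph{close} if $u(a)$ and $v(b)$ lie in the same
open interval. At most a fraction $1/q$ of the pairs are close. Now consider a
subrectangle on which $u-\tau$ and $v-\tau$ have constant sign for every cut
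$\tau$. Either all its pairs are close, or $u-v$ has constant sign on it.

\emph{Hidden layers.} We refine the trivial partition in rounds and assign a
level to each rectangle, starting from $0$. On a rectangle of level $\ell$,
every pre-activation in the first $\ell$ layers will have constant sign. If
$\ell<L$, each pre-activation in layer $\ell+1$ then equals $u_j(a)-v_j(b)$ on
the rectangle, with $u_j$ affine in $x_a$ and $v_j$ affine in $y_b$. Choose
$q=\lceil4H/\varepsilon\rceil$ cuts for each unit $j$. Split the rows by the
signs of all the functions $u_j-\tau$, and the columns by the signs of all the
functions $v_j-\tau$. This gives at most $(2Hq+1)^{2d}$ subrectangles. Those
with no close pair for any unit receive level $\ell+1$. The others, which cover
a fraction at most $H/q\le\varepsilon/4$ of the rectangle, keep level $\ell$.

Perform $2L$ rounds, leaving rectangles of level $L$ untouched. A uniform pair
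$(a,b)$ ends below level $L$ only if it fails to advance in at least $L$
rounds. Each failure has conditional probability at most $\varepsilon/4$, so
this event has probability at most
$\binom{2L}{L}(\varepsilon/4)^L\le\varepsilon$. The partition now has at most
$(2Hq+1)^{4Ld}$ rectangles.

\emph{Read-out.} On a rectangle of level $L$ we have
$S_c-S_{c'}=u_{cc'}(a)-v_{cc'}(b)$, again with $u_{cc'}$ affine in $x_a$ and
$v_{cc'}$ affine in $y_b$. Choose $q'=\lceil1/\varepsilon\rceil$ cuts for each
pair $(c,c')$. Split the rows by applying Lemma~\ref{lem:cut}, with
$\delta=\varepsilon/q'$, to the list of $n^2q'$ functions $u_{cc'}-\tau$. Split
the columns in the same way using the functions $v_{cc'}-\tau$.

Take $(a,b)$ uniform in the rectangle and $(c,c')$ uniform. The probability
that some $u_{cc'}-\tau$ has nonconstant sign on the part containing $a$ is at
most $q'\delta=\varepsilon$. The same holds for $b$. The pair $(a,b)$ is close
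for $(c,c')$ with probability at most $\varepsilon$. Outside these three
events, $S_c-S_{c'}$ has constant sign on the subrectangle containing $(a,b)$.

The final partition is thus $4\varepsilon$-decisive. It has at most
$(2Hq+1)^{4Ld}(2dq'/\varepsilon)^{2Cd}$ rectangles. This is at most
$(H/\varepsilon)^{C_0Ld}$, because $d\le H$ and $H/\varepsilon\ge2$.
\end{proof}

\begin{theorem}[Capacity law]
\label{thm:relu}
There is an absolute constant $\gamma>0$ such that every ReLU network of shape
$(L,d,H)$ satisfies $\acc_P\le4\kappa H\eta^{\gamma/(Ld)}$ on every
$(\kappa,\eta)$-mixing distribution. For $f\in\Fp[a,b]$ of degree at most $k$:
\begin{enumerate}
\item[(i)] if $f$ is not separable, then
$\acc\le C(k)\,H\,p^{-\gamma/(16Ld)}$, so accuracy $1/2$ requires
$Ld\log(2H)=\Omega_k(\log p)$;
\item[(ii)] if $L\ge4$, $d\ge k+1$, $H\ge(12d)^2$ and
$Ld\log H\ge24(k+1)\log p$, then some network of shape $(L,d,H)$ represents
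$f$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $\eta<1$, and put $\gamma=1/(4C_0)$ and
$\varepsilon=H\eta^{2\gamma/(Ld)}$. It suffices to show that
$\acc_P\le4\kappa\sqrt\varepsilon$, which is trivial if $\varepsilon>1/2$.
Otherwise Lemma~\ref{lem:relu} gives a $4\varepsilon$-decisive partition into
at most $\eta^{-1/2}$ rectangles. Since $\eta\le\varepsilon$,
Lemma~\ref{lem:winners} yields
$\acc_P\le\kappa\sqrt{5\varepsilon}+\sqrt\eta\le4\kappa\sqrt\varepsilon$.
Lemma~\ref{lem:mix} now gives (i).

For (ii) we run several long multiplications in parallel. Put
\[
  m=\Bigl\lfloor\frac d{k+1}\Bigr\rfloor,\qquad
  s=\Bigl\lfloor\frac{L-1}3\Bigr\rfloor,\qquad
  \beta=\Bigl\lfloor\frac H{6d}\Bigr\rfloor .
\]
Then $m\ge d/(2k+2)$, $s\ge L/6$ and $\beta\ge\sqrt H$, so
$\beta^{ms}\ge p$. Write $f=\sum_{i=0}^ka^ig_i(b)$. Define integers
$0\le A_{ij}<\beta^s$ and $0\le B_{ij}<p$, for $0\le j<m$, by
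\[
  a^i\bmod p=\sum_{j<m}A_{ij}\beta^{js},\qquad
  B_{ij}=\beta^{js}g_i(b)\bmod p .
\]
Use $x_a=(A_{ij})$ and $y_b=(B_{ij})$ as the embeddings. Then
$f(a,b)\equiv\sum_{i,j}A_{ij}B_{ij}\pmod p$.

For each $(i,j)$, start from the state $(A,B,r)=(A_{ij},B_{ij},0)$ and repeat
$s$ times the step
\[
  t=\lfloor A/\beta^{s-1}\rfloor,\qquad
  (A,B,r)\leftarrow\bigl(\beta A-t\beta^s,\ B,\ (\beta r+tB)\bmod p\bigr).
\]
This is Horner's rule, so it ends with $r\equiv A_{ij}B_{ij}$. One step takes
three layers. On integers, $1[z\ge h]=\sigma(z-h+1)-\sigma(z-h)$, and
nonnegative values pass through $\sigma$ unchanged. The first layer computes
$e_h=1[A\ge h\beta^{s-1}]$ for $1\le h<\beta$, whose sum is $t$. The second
computes $tB=\sum_h\sigma(B-p(1-e_h))$. The third reduces
$z=\beta r+tB<2\beta p$ to $z-p\sum_{1\le h<2\beta}1[z\ge hp]$. Each layer uses
at most $6\beta$ units for each $(i,j)$, hence at most $6\beta d\le H$ in all.

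One more layer reduces the sum of the at most $d$ residues in the same way.
This gives the integer $r^*=f(a,b)\in[0,p)$ within $3s+1\le L$ layers. The
scores $S_c=2cr^*-c^2$ have their unique maximum at $c=r^*$.
\end{proof}

In the range of part (ii), the least width for a non-separable polynomial is
therefore $p^{\Theta(1/(Ld))}$. Depth and embedding dimension can be traded
against each other at a constant rate, while width contributes only through its
logarithm.

\subsection{Why non-separability blocks memorisation}

So far we have measured accuracy on the whole table. The mixing property passes
to a sparse sample, and the lower bounds pass with it. Let $\hat P$ be the
empirical distribution of $N$ independent draws from $P_f$, so that
$\acc_{\hat P}$ is the training accuracy.

\begin{theorem}[Training accuracy]
\label{thm:train}
Let $f\in\Fp[a,b]$ have degree at most $k$. With probability at least
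$1-e^{-p}$, the following holds for all parameter values at once.
\begin{enumerate}
\item[(i)] If $f$ is not separable and $N\ge p^{1+\theta}$, where
$0<\theta\le1/8$, then $\hat P$ is $(C,Cp^{-\theta/2})$-mixing with $C=C(k)$.
Hence the training accuracy is $O_{\Phi,k}(p^{-\gamma\theta/2})$ for a tame
architecture $\Phi$, and $O_k(Hp^{-\gamma\theta/(2Ld)})$ for a ReLU network,
with $\gamma$ as in Theorems~\ref{thm:dichotomy} and~\ref{thm:relu}
respectively.
\item[(ii)] If $f$ is separable, then some network~\eqref{eq:quad} of width
$H(k)$ fits the training set, and every such network that fits it has
$\acc\ge1-O_k(p\log p/N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are $8^p$ triples of sets $A,B,Y$. By Hoeffding's inequality, $\hat P$
and $P_f$ differ by at most $2\sqrt{p/N}$ on all the boxes
$A\times B\times Y$, except with probability $2\cdot8^pe^{-8p}\le e^{-p}$. On
this event, \eqref{eq:M1} and~\eqref{eq:M2} hold for $\hat P$ with $\eta$
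increased by $2\sqrt{p/N}$. This proves (i).

For (ii), existence is Lemma~\ref{lem:sep}. The set of correctly classified
pairs is determined by the signs of at most $p^3$ cubic polynomials in $6Hp$
real parameters. By Warren's theorem~\citep{warren} there are
$\exp(O_k(p\log p))$ such sets. A set of density below $1-\varepsilon$ contains
all $N$ samples with probability at most $e^{-\varepsilon N}$. A union bound
finishes the proof.
\end{proof}

\subsection{The rank barrier with a learned read-out}

Say that a network has \emph{bilinear dimension} at most $D$ if
\[
  S_c(a,b)=\langle U_a,M_cV_b\rangle
  \qquad\text{for some }U_a,V_b\in\R^D,\ M_c\in\R^{D\times D}.
\]
This covers polynomial networks in two ways. If the scores are polynomials of
degree at most $r$ in embeddings $x_a,y_b\in\R^d$, then listing the monomials
gives $D\le\binom{d+r}{r}$, at any width. For a complex two-layer network with
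one-hot inputs, width $H$ and activation $z^r$, the binomial theorem gives
$D\le2H(r+1)$. Every task can be represented with $D=n$.

The scores may have wildly different magnitudes, so mixing cannot be applied to
them directly. We first normalise the embeddings, as Forster did for sign rank.

\begin{fact}[Forster~\citep{forster}]
\label{fact:forster}
Given at least $D$ vectors $U_a\in\R^D$, any $D$ of which are linearly
independent, there is an invertible matrix $T$ such that the unit vectors
$\hat U_a=TU_a/\|TU_a\|$ satisfy $\E_a\hat U_a\hat U_a^\top=I/D$.
\end{fact}

\begin{theorem}[Rank barrier]
\label{thm:rank}
If a network of bilinear dimension $D$ has $\acc_P=1$ on a
$(\kappa,\eta)$-mixing distribution, then $D\ge(32\kappa\eta)^{-1/6}$. In
particular, representing a non-separable polynomial of degree at most $k$
requires $D=\Omega_k(p^{1/96})$. With probability at least $1-e^{-p}$, so does
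fitting $N\ge p^{9/8}$ random examples.
\end{theorem}

\begin{proof}
Suppose that $D^6<1/(32\kappa\eta)$, and take $A_0,B_0,Y_0,\lambda$
from~\eqref{eq:M2}. Since $\eta\ge1/n$, each of the three sets has more than
$32D$ elements. Correct predictions are given by finitely many strict
inequalities. After a small perturbation we may therefore assume that the $U_a$
and the $V_b$ are in general position and that the $M_c$ are distinct. Apply
Fact~\ref{fact:forster} to $(U_a)_{a\in A_0}$ and to $(V_b)_{b\in B_0}$. This
gives matrices $T,T'$ and unit vectors $\hat U_a,\hat V_b$.

Group the labels of $Y_0$ into pairs $\{c,c^*\}$, leaving out at most one. Let
$N_c$ be the positive multiple of $T^{-\top}(M_c-M_{c^*})T'^{-1}$ that has
Frobenius norm one. Put $N_c=0$ for an unpaired label, and define
\[
  m(a,b,c)=\langle\hat U_a,N_c\hat V_b\rangle\in[-1,1].
\]
For a paired label, $m$ has the sign of $S_c-S_{c^*}$. Thus $m\ge0$, and hence
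$m-m^2\ge0$, at every point of $A_0\times B_0\times Y_0$ in the support of $P$.

Under the uniform distribution on $A_0\times B_0\times Y_0$, the same function
has negative mean. Indeed $N_{c^*}=-N_c$ gives $\E m=0$, and isotropy gives
$\E m^2=\E_c\|N_c\|_F^2/D^2\ge1/(2D^2)$.

In coordinates, $m$ is a sum of $D^2$ products $u(a)v(b)w(c)$ with all factors
in $[-1,1]$, and $m^2$ is a sum of $D^4$ such products. Writing each factor as
a difference of two averages of indicators extends~\eqref{eq:M2} to such a
product, with error $8\eta$. Therefore
\[
  0\le\E_P\bigl[1_{A_0\times B_0\times Y_0}\,(m-m^2)\bigr]
  \le-\frac{\lambda}{2D^2}+16D^4\eta .
\]
Since $\lambda\ge1/\kappa$, this contradicts the assumption on $D$. The last
two claims follow from Lemma~\ref{lem:mix} and Theorem~\ref{thm:train}(i).
\end{proof}

The least bilinear dimension of a polynomial of bounded degree is thus either
bounded or at least a fixed power of $p$. On a non-separable task, a two-layer
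network with activation $z^r$ needs $H(r+1)=\Omega_k(p^{1/96})$, even with
one-hot inputs and unbounded weights.

Because the lower bounds use only mixing, they extend to group multiplication.

\begin{corollary}[Finite groups]
\label{cor:groups}
Let $\Gamma$ be a nontrivial finite group, and let $q$ be the least dimension
of a nontrivial complex representation of $\Gamma$. On the task
$(a,b)\mapsto ab$, a tame architecture has accuracy $O_\Phi(q^{-\gamma/2})$ and
a ReLU network has accuracy at most $4Hq^{-\gamma/(2Ld)}$, with $\gamma$ as in
Theorems~\ref{thm:dichotomy} and~\ref{thm:relu} respectively. If $\Gamma$ is
simple, the least bilinear dimension $D$ that represents the task satisfies
$q^{1/12}/2\le D\le2q^2$.
\end{corollary}

\begin{proof}
The quasirandomness inequality~\citep{gowers,bnp} states that
$\bigl|P_f(A\times B\times Y)-|A||B||Y|/n^3\bigr|\le q^{-1/2}$ for all
$A,B,Y\subseteq\Gamma$. So $P_f$ is $(1,q^{-1/2})$-mixing, and
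Theorems~\ref{thm:dichotomy}, \ref{thm:relu} and~\ref{thm:rank} apply. If
$\Gamma$ is simple, a nontrivial unitary representation $\rho$ of dimension $q$
is faithful. The scores
$\operatorname{Re}\operatorname{tr}(\rho(a)\rho(b)\rho(c)^*)$
of~\citep{chughtai} then represent the task with $D=2q^2$.
\end{proof}

\section{Related Work}
\label{sec:related}

The closest earlier work concerns modular tasks in learning, expansion and
regularity in combinatorics, and lower bounds for networks.

\paragraph{Modular arithmetic and grokking.}
Gromov~\citep{gromov} and Doshi et al.~\citep{doshi} constructed networks for
addition and multiplication, and the classification that we prove for
representability is the one that Doshi et al.\ proposed for training. Kam et
al.~\citep{kam} proved non-representability and non-memorisation for one
two-layer model with a prescribed output code. Theorems~\ref{thm:train}
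and~\ref{thm:rank} are the counterparts of their loss bound and rank barrier
when the read-out is free. Morwani et al.~\citep{morwani} characterised
maximum-margin quadratic networks for group operations, and Mohamadi et
al.~\citep{mohamadi} separated the sample complexities of the kernel and rich
regimes. Huang and Li~\citep{huang} compared sine and ReLU activations on
modular sums. We know of no earlier lower bound for non-separable polynomials
that allows arbitrary embeddings, unbounded weights and a learned read-out.

\paragraph{Expansion and regularity.}
The two forms in~\eqref{eq:sep} are the exceptional cases in the theorem of
Elekes and R\'onyai~\citep{elekes} and in Tao's finite-field
analogue~\citep{tao}, which supplies our arithmetic input. Large homogeneous
rectangles for semialgebraic relations are due to Alon et al.~\citep{apprs}.
Chernikov and Starchenko~\citep{cs} extended this theory to distal structures,
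and used it to show that such structures cannot interpret infinite fields of
positive characteristic. The conflict between tame geometry and finite-field
arithmetic is therefore known. A prediction, however, involves $p-1$
comparisons and is not a relation of bounded complexity.
Lemma~\ref{lem:winners} is the step that turns regularity into a bound on
accuracy.

\paragraph{Network expressivity.}
Kratsios et al.~\citep{kratsios} use o-minimality to bound the sample
complexity of general feedforward networks. The quantity $H^{\Theta(Ld)}$ is
familiar from counts of linear regions~\citep{montufar,raghu}, and our
construction extracts digits in the manner of~\citep{bhlm}.
Lemma~\ref{lem:relu} shows that the same order of growth suffices when the
pieces must be rectangles and must also settle most label comparisons.
Theorem~\ref{thm:rank} adapts Forster's argument~\citep{forster} to a
three-index array whose signs are known only on the sparse graph of $f$.

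\section{Discussion}
\label{sec:discussion}

For polynomials of bounded degree, representability by a fixed architecture is
decided by the algebraic condition~\eqref{eq:sep}. The separable tasks need
only a quadratic network, and any exact fit of that network to a little more
than $p\log p$ examples generalises. The other tasks defeat every optimiser,
on the training set as well as the test set, until the architecture grows with
the modulus.

These results do not settle the hypothesis of Doshi et al.\ as a statement
about training. We do not show that gradient descent finds the solutions of
Lemma~\ref{lem:sep}, or that it fails on non-separable tasks in networks large
enough to represent them. The distinction matters in experiments. With biases,
a one-dimensional bottleneck and three ReLU units compute
$a+b-p\,1[a+b\ge p]$, and the read-out of Theorem~\ref{thm:relu} then
represents modular addition. A failure of such a network to fit addition is
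therefore a failure of training. Our bounds are also asymptotic. The constant
in Fact~\ref{fact:tao} is not explicit, and we make no numerical prediction at
$p=97$.

Two quantitative questions are left open by our proofs. The exponent in
Theorem~\ref{thm:rank} is unlikely to be optimal, and that theorem assumes an
exact fit. Also, the construction in Theorem~\ref{thm:relu} needs at least four
hidden layers. For one hidden layer with no bottleneck, our bound gives only
$H=\Omega(\log p/\log\log p)$. A power of $p$ seems plausible in that case,
and proving it is closely related to lower bounds for depth-two ReLU circuits
with unrestricted weights~\citep{spiky}.

\begin{thebibliography}{99}
\small

\bibitem{apprs}
N.~Alon, J.~Pach, R.~Pinchasi, R.~Radoi\v{c}i\'c and M.~Sharir.
Crossing patterns of semi-algebraic sets.
\emph{J. Combin. Theory Ser. A} 111, 2005.

\bibitem{bnp}
L.~Babai, N.~Nikolov and L.~Pyber.
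Product growth and mixing in finite groups. \emph{SODA}, 2008.

\bibitem{bhlm}
P.~Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian.
Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear
neural networks. \emph{JMLR} 20, 2019.

\bibitem{cs}
A.~Chernikov and S.~Starchenko.
Regularity lemma for distal structures.
\emph{J. Eur. Math. Soc.} 20, 2018. arXiv:1507.01482.

\bibitem{chughtai}
B.~Chughtai, L.~Chan and N.~Nanda.
A toy model of universality: reverse engineering how networks learn group
operations. \emph{ICML}, 2023.

\bibitem{clarkson}
K.~Clarkson.
New applications of random sampling in computational geometry.
\emph{Discrete Comput. Geom.} 2, 1987.

\bibitem{doshi}
D.~Doshi, T.~He, A.~Das and A.~Gromov.
Grokking modular polynomials. arXiv:2406.03495, 2024.

\bibitem{elekes}
G.~Elekes and L.~R\'onyai.
A combinatorial problem on polynomials and rational functions.
\emph{J. Combin. Theory Ser. A} 89, 2000.

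\bibitem{forster}
J.~Forster.
A linear lower bound on the unbounded error probabilistic communication
complexity. \emph{J. Comput. Syst. Sci.} 65, 2002.

\bibitem{gowers}
W.~T. Gowers. Quasirandom groups.
\emph{Combin. Probab. Comput.} 17, 2008.

\bibitem{gromov}
A.~Gromov. Grokking modular arithmetic. arXiv:2301.02679, 2023.

\bibitem{spiky}
L.~Hambardzumyan, K.~Myasnikov, A.~Riazanov, M.~Shirley and A.~Shraibman.
Spiky rank and its applications to rigidity and circuits.
arXiv:2602.23503, 2026.

\bibitem{hw}
D.~Haussler and E.~Welzl.
$\varepsilon$-nets and simplex range queries.
\emph{Discrete Comput. Geom.} 2, 1987.

\bibitem{huang}
T.~Huang and Z.~Li.
Provable benefits of sinusoidal activation for modular addition.
arXiv:2511.23443, 2025.

\bibitem{kam}
C.-F. Kam, X.~Cadet, M.~Bessafi and F.~Cadet.
Algebraic representability as the limiting regime of grokking: an exactly
solvable model with holomorphic activations. arXiv:2607.13749, 2026.

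\bibitem{kratsios}
A.~Kratsios, G.~Cousins, H.~S\'aez de Oc\'ariz Borde, B.~J. Kim and
S.~Brugiapaglia.
Every feedforward neural network definable in an o-minimal structure has finite
sample complexity. arXiv:2605.07097, 2026.

\bibitem{mohamadi}
M.~A. Mohamadi, Z.~Li, L.~Wu and D.~J. Sutherland.
Why do you grok? A theoretical analysis of grokking modular addition.
arXiv:2407.12332, 2024.

\bibitem{montufar}
G.~Mont\'ufar, R.~Pascanu, K.~Cho and Y.~Bengio.
On the number of linear regions of deep neural networks. \emph{NeurIPS}, 2014.

\bibitem{morwani}
D.~Morwani, B.~Edelman, C.-A. Oncescu, R.~Zhao and S.~Kakade.
Feature emergence via margin maximization: case studies in algebraic tasks.
arXiv:2311.07568, 2023.

\bibitem{power}
A.~Power, Y.~Burda, H.~Edwards, I.~Babuschkin and V.~Misra.
Grokking: generalization beyond overfitting on small algorithmic datasets.
arXiv:2201.02177, 2022.

\bibitem{raghu}
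M.~Raghu, B.~Poole, J.~Kleinberg, S.~Ganguli and J.~Sohl-Dickstein.
On the expressive power of deep neural networks. \emph{ICML}, 2017.

\bibitem{schinzel}
A.~Schinzel. \emph{Polynomials with Special Regard to Reducibility}.
Cambridge University Press, 2000.

\bibitem{speissegger}
P.~Speissegger. The Pfaffian closure of an o-minimal structure.
\emph{J. Reine Angew. Math.} 508, 1999.

\bibitem{tao}
T.~Tao.
Expanding polynomials over finite fields of large characteristic, and a
regularity lemma for definable sets.
\emph{Contrib. Discrete Math.} 10, 2015. arXiv:1211.2894.

\bibitem{warren}
H.~E. Warren. Lower bounds for approximation by nonlinear manifolds.
\emph{Trans. Amer. Math. Soc.} 133, 1968.

\bibitem{wilkie}
A.~J. Wilkie.
Model completeness results for expansions of the ordered field of real numbers
by restricted Pfaffian functions and the exponential function.
\emph{J. Amer. Math. Soc.} 9, 1996.

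\end{thebibliography}

\end{document}
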